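\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\Crit}{\operatorname{Crit}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title[Learning gradient flows from random trajectories]{Learning gradient flows from random trajectories: Kaplan--Yorke rates on the attractor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many random trajectories are needed to learn a gradient flow at a state that has not been observed. The potential is smooth, coercive and Morse, and defines either an ODE in dimension at least two or a semilinear parabolic equation. The data are noise-free. The initial law is full-dimensional, compactly supported and positive near the critical points. Let $D(p)$ be the Kaplan--Yorke dimension of an unstable critical point $p$. With high probability, every model in a $C^k$-bounded class of gradient fields that fits $m$ trajectories of duration $C\log m$ has error $O(m^{-k/D(p)})$ at $p$, and $O(m^{-k/(D(p)-1)})$ at any other fixed point of the state space lying on its unstable manifold. Energy differences on the attractor are recovered at the rate $m^{-(k+1)/\max_pD(p)}$. These rates hold even in infinite dimension. The exponents for the vector field are optimal if no heteroclinic orbit ends at $p$, and otherwise for almost every member of a finite-dimensional family of small perturbations. In infinite dimension no algebraic rate is possible off the attractor, or from trajectories of bounded duration.
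\end{abstract}
\maketitle

\section{Introduction}

A model fitted to trajectories is most useful where it describes states that were not observed. For a gradient flow $\dot x=-\nabla f(x)$, the states of greatest interest include the saddle points and the transition paths that leave them. A randomly started trajectory almost surely never reaches them. This paper asks how accurately they can nevertheless be learned.

{\bf Learning gradient flows.} Governing equations can be fitted by sparse regression \cite{BPK} or by neural differential equations \cite{CRBD}. Tian, Ganapathysubramanian and Liu \cite{TGL} introduced optimal control neural networks (OCN), in which a network $G$ represents the potential and is trained on trajectories with random initial states. They bound $\nabla G-\nabla f$ at the observed states in terms of the training loss and the time step. Their experiments also show accurate dynamics on new trajectories and around equilibria, which those bounds do not address. They close by asking whether the approach can handle large-scale problems, and propose gradient flow PDEs as the next target.

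{\bf The curse of dimensionality.} The usual theory suggests a negative answer. In $\R^d$, a family of $m$ curves of bounded length leaves holes of radius about $m^{-1/(d-1)}$, in which the field can be changed without changing the data. For a PDE this leaves no algebraic rate.

{\bf The Kaplan--Yorke dimension.} Trajectories do not spread evenly, however. For a linear flow $x_i(t)=e^{-\lambda_it}x_i(0)$, the probability of being within distance $r$ of the origin at time $t=\tau\log(1/r)$ is about
\[
\prod_i\min\{1,re^{\lambda_it}\}=r^{\sum_i(1-\tau\lambda_i)_+}.
\]
The minimum of this exponent over $\tau$ is the Kaplan--Yorke dimension \cite{KY} of the equilibrium. It is finite for parabolic equations. We show that it governs the sample complexity of the nonlinear problem. The key steps are:
\begin{enumerate}
\item We construct a set of initial states, of probability at least a constant times $r^{D(p)}$, whose trajectories later lie near a polynomial image of a finite-dimensional ball, up to any prescribed power of $r$. No inertial manifold or nonresonance condition is needed.
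\item Polynomial extrapolation on this ball carries the training error to the unobserved point.
\item A connectivity argument across the saddles fixes the relative energies of different wells.
\item Volume estimates, together with an average over perturbations, give matching bounds on the holes in the data.
\end{enumerate}

Under Assumptions 1--3 below, and for noise-free data, the contributions are the following.
\begin{itemize}
\item We prove pointwise error bounds for the vector field and the potential at every point of the global attractor. The exponents depend only on the smoothness of the model class and the Hessian spectra at the critical points (Theorem~\ref{upper}).
\item We show that the exponents for the vector field are optimal, in the absence of incoming heteroclinic orbits or after almost every perturbation in a suitable family. In infinite dimension, the attractor is exactly the set of points at which an algebraic rate is possible (Theorem~\ref{holes} and Corollary~\ref{lower}).
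\item For OCN with $C^2$ fields and small training loss, we recover each critical point and its Morse index at any fixed time step, with no additive time-step error (Theorem~\ref{ocn}).
\end{itemize}
The constants depend on the potential, the initial law, the model class and the point, and may be large. As in \cite{TGL}, the training error appears in the bounds. We do not analyze the optimizer.

\subsection{Further related works}
{\bf Nonparametric rates.} Sch\"otz \cite{Sch} and Sch\"otz and Siebel \cite{SS} obtain minimax rates for ODEs whose trajectories cover the domain. Their exponents depend on $d$. Closest to this paper is Henneuse \cite{Hen}, who treats Lipschitz fields, random initial states and a fixed horizon. There the exponent is governed by a number $b$ for which the initial law satisfies $\mu(B(x,r))\ge cr^b$, so the curse is avoided when the initial states lie on a low-dimensional set. These works allow statistical noise, which we do not treat. In our setting $b\ge d$, and for a PDE no finite $b$ exists. The reduction of dimension comes from the dynamics. Kovachki, Lanthaler and Mhaskar \cite{KLM} prove that general $C^k$ functionals on function spaces can be learned only at logarithmic rates, in uniform or Gaussian $L^p$ norms.

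{\bf Dimension of attractors.} The Kaplan--Yorke, or Lyapunov, dimension is a classical upper bound for the dimension of an attractor \cite{DO,Eden,Temam}. Such covering bounds do not say how likely a prescribed ball is to be visited. For a Morse gradient system the Hausdorff dimension of the attractor is the largest Morse index, which is in general smaller than the exponent found here. That random trajectories do not converge to strict saddles is also classical; see \cite{Lee}.

{\bf Techniques.} We use boundary value problems near a saddle in the manner of Shilnikov \cite{Shil}, order-by-order expansions as in the parameterization method \cite{CFL}, Jacobian estimates of Bowen--Ruelle type \cite{BR}, norming sets \cite{JSW}, and finite-dimensional families of perturbations as in \cite{HSY}.

Section 2 describes the setting and Section 3 states the main results. Section 4 treats snapshots and the OCN loss. Section 5 gives examples and Section 6 discusses limitations. The proofs are in the appendices.

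\section{Method}

\subsection{Problem setup}
Let $H$ be a real separable Hilbert space of dimension $2\le d\le\infty$, with norm $|\cdot|$. Let $A\ge I$ be self-adjoint with compact resolvent, and let $X$ be the domain of $A^{1/2}$. Put $\|x\|=|A^{1/2}x|$ and $\|x\|_*=|A^{-1/2}x|$. We consider
\begin{equation}\label{gf}
\dot x=-\nabla f(x)=-Ax-\nabla V(x),\qquad f(x)=\tfrac12\|x\|^2+V(x),
\end{equation}
with gradients taken in $H$. For an ODE one takes $H=X=\R^d$ and $A=I$, and the three norms agree.

{\bf Assumption 1.} The map $\nabla V:X\to H$ is $C^\infty$, and it and each of its derivatives are bounded on bounded sets. The sublevel sets of $f$ are bounded in $X$. The set $\Crit$ of critical points is finite, and each Hessian $B_p=A+D\nabla V(p)$, $p\in\Crit$, has trivial kernel.

Write $\phi^t$ for the semiflow. Its global attractor $\cA$ is the disjoint union of the unstable manifolds $W^u(p)$, $p\in\Crit$. If $\lambda_1\le\lambda_2\le\cdots$ are the eigenvalues of $B_p$, define
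\begin{equation}\label{KY}
D(p)=\min_{\tau\ge0}\sum_i(1-\tau\lambda_i)_+,\qquad D_*=\max_{p\in\Crit}D(p).
\end{equation}
Let $j\ge0$ be the largest index with $\lambda_1+\dots+\lambda_j\le0$. If $j=d$, then $D(p)=d$. Otherwise the minimum is attained at $\tau=1/\lambda_{j+1}$, and
\[
D(p)=j+\frac{|\lambda_1+\dots+\lambda_j|}{\lambda_{j+1}},
\]
which is the Kaplan--Yorke formula. Thus $D(p)=0$ at a local minimum and $D(p)>1$ at every other critical point. We extend the definition to $\cA$ by
\[
D(z)=D(p)-1\qquad\text{for } z\in W^u(p)\setminus\{p\}.
\]

\subsection{Neural network approximation}
Fix an integer $k\ge1$. The models form a family $\cG$ of potentials $G(x)=\frac12\|x\|^2+W(x)$, with semiflows $\phi_G^t$.

{\bf Assumption 2.} Each $\nabla W$ belongs to $C^k(X,H)$. Uniformly in $G\in\cG$, the derivatives of $\nabla W$ of orders $0,\dots,k$ are bounded on bounded sets, and solutions starting in a bounded set stay bounded on bounded time intervals.

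In $\R^d$ this holds for tanh networks $G(\cdot,\theta)$ with $\theta$ in a bounded set, as in \cite{TGL}. In any dimension it holds for the whole ball $\|\nabla G-\nabla f\|_{C^k(X,H)}\le1$. Only the bounds in Assumption 2 enter the results, and the number of parameters does not.

\subsection{Data sampling}
The data are $m$ trajectories $x^{(j)}(t)$, $0\le t\le T$, with independent initial states of law $\mu$.

{\bf Assumption 3.} There is a separable Hilbert space $Y\supset\Crit$, densely and compactly embedded in $X$, and a centered Gaussian measure $\mathsf g$ of full support on $Y$, such that $\mu=\varrho\,\mathsf g$. The density $\varrho$ is bounded, vanishes outside a bounded subset of $Y$, and is bounded below by a positive constant on a $Y$-neighborhood of $\Crit$.

In $\R^d$ this includes the uniform law on a box with $\Crit$ in its interior. For a PDE it includes a Gaussian random field conditioned to lie in a large ball of $Y$.

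\subsection{Loss function}
We first measure the fit by the residual along the observed trajectories,
\[
\eta(G)=\max_{j\le m}\ \sup_{1\le t\le T}\big\|(\nabla G-\nabla f)(x^{(j)}(t))\big\|_* .
\]
It vanishes if the model reproduces these trajectories. Section 4 bounds it by the OCN loss.

\section{Error analysis}
Assumptions 1--3 are in force throughout. Positive constants $c,C,r_0$ may depend on $f$, $\mu$, $k$, the bounds in Assumption 2 and the points $z,z'$. Unless stated otherwise, they do not depend on $r,m,T,\beta$ or $G$.

\begin{theorem}\label{upper}
Let $z,z'\in\cA$. There are $C,r_0$ such that the following holds for $0<r<r_0$, $0<\beta<1$ and $T\ge C\log(1/r)$.
\begin{enumerate}[label=(\alph*)]
\item If $m\ge Cr^{-D(z)}\log(2/\beta)$, then with probability at least $1-\beta$ every $G\in\cG$ satisfies
\[
\|\nabla G(z)-\nabla f(z)\|_*\le C\big(\eta(G)+r^k\big).
\]
\item If $m\ge Cr^{-D_*}\log(2/\beta)$, then with probability at least $1-\beta$ every $G\in\cG$ satisfies
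\[
\big|\big(G(z)-G(z')\big)-\big(f(z)-f(z')\big)\big|\le C\big(\eta(G)+r^{k+1}\big).
\]
\end{enumerate}
\end{theorem}

For an exact fit the rates are $m^{-k/D(z)}$ and $m^{-(k+1)/D_*}$, whenever these exponents are finite. Part (b) covers barrier heights and the relative depths of different wells. Values of $f$ are never observed, and no trajectory joins two wells.

Both parts follow from a sampling inequality. In its statement $\|Z\|_{C^s}$ is the norm on the unit ball of $X$ about $z$, and $e_1$ is a unit eigenvector of $B_p$ for $\lambda_1$.

\begin{proposition}\label{sampling}
Let $z\in W^u(p)$, let $s\ge1$ be an integer, and let $h,\kappa>0$. There are $C,r_0$, depending also on $s,h,\kappa$, with the following property. If $r<r_0$ and $m\ge Cr^{-D(z)}\log(2/\beta)$, then with probability at least $1-\beta$ there is a finite set $\Xi$ of states $x^{(j)}(t_j)$, with $1\le t_j\le C\log(1/r)$ and within distance $Cr$ of $z$, such that
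\begin{equation}\label{norming}
|Z(z)|\le C\Big(\max_\Xi|Z|+r^s\|Z\|_{C^s}\Big)\quad\text{for all real } Z\in C^s.
\end{equation}
If $z=p$, the $t_j$ can be taken in $h\mathbb N$. If moreover $\lambda_1<0$, then for either choice of sign we can require that, for all $y\in\Xi$, the vector $y-p$ has norm at least $r/C$ and direction within $\kappa$ of $\pm e_1$.
\end{proposition}

For the converse we bound the probability of visiting a small ball,
\[
\mathsf P_f(z,r,T)=\mu\{x:\ |\phi^t(x)-z|\le r\text{ for some }t\le T\}.
\]

\begin{theorem}\label{holes}
The following bounds hold for small $r$.
\begin{enumerate}[label=(\alph*)]
\item Let $z\in X$ and fix $T<\infty$, or let $z\notin\cA$ and $T=\infty$. Then $\mathsf P_f(z,r,T)\le C_{j,T}\,r^{j-1}$ for every integer $j\le d$.
\item Let $z\in W^u(p)$, where $p$ is not a local minimum and no heteroclinic orbit ends at $p$. Then
\[
\mathsf P_f(z,r,\infty)\le Cr^{D(z)}\log(1/r).
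\]
The logarithm can be omitted if no sum $\lambda_1+\dots+\lambda_j$, $j\ge1$, vanishes.
\item Let $z\in W^u(p)$, where $p$ is any critical point that is not a local minimum. There are smooth functions $\psi_1,\dots,\psi_M$ on $H$, vanishing near $\Crit\cup W^u(p)$, such that $f_\theta=f+\sum\theta_i\psi_i$ satisfies
\[
\mathsf P_{f_\theta}(z,r,\infty)\le C_\theta\, r^{D(z)}\log^3(1/r)
\]
for Lebesgue almost every small $\theta\in\R^M$. Theorem~\ref{upper}(a) at $z$ remains valid for $f_\theta$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{lower}
Fix $z'\ne z$ in $X$ and $\kappa>0$. Suppose that $r$ is small and $m\,\mathsf P_f(z,r,T)\le1/2$. There are potentials $g_1,g_2$ with $\|\nabla g_i-\nabla f\|_{C^k(X,H)}\le\kappa$ that, with probability at least $1/2$, generate the same $m$ trajectories on $[0,T]$ as $f$, while
\[
\|\nabla g_1(z)-\nabla f(z)\|_*\ge c\kappa r^k,\qquad (g_2-f)(z)-(g_2-f)(z')\ge c\kappa r^{k+1}.
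\]
The same holds with $f_\theta$ in place of $f$.
\end{corollary}

Any estimator therefore errs by half of these amounts, with probability at least $1/4$, for one of the two potentials being compared. In cases (b) and (c) of Theorem~\ref{holes}, the rate in Theorem~\ref{upper}(a) is thus optimal up to the stated logarithms. So is the rate in Theorem~\ref{upper}(b) when $z=p$ and $D(p)=D_*$. If $d=\infty$, case (a) rules out every algebraic rate off the attractor. It also rules them out on the attractor when $T$ is bounded, so the growth of $T$ in Theorem~\ref{upper} is necessary.

\section{Time-discretization}
Suppose now that only the snapshots $x^{(j)}_i=x^{(j)}(i\Delta t)$, $0\le i\le T/\Delta t\in\mathbb N$, are observed. The OCN loss with the two-point batches recommended in \cite{TGL} is
\[
J(G)=\sum_{j,i}\big\|\phi_G^{\Delta t}(x_i^{(j)})-x_{i+1}^{(j)}\big\|^2.
\]
Let $\varepsilon(G)^2$ be the largest term of this sum, so that $\varepsilon(G)\le\sqrt{J(G)}$.

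\begin{theorem}\label{ocn}
\begin{enumerate}[label=(\alph*)]
\item For $\Delta t\le1/2$ and all $G\in\cG$,
\[
\eta(G)\le C\big(\varepsilon(G)/\Delta t+\Delta t^{1/2}\big),
\]
with $C$ independent of $\Delta t$. If $d<\infty$, one can replace $\Delta t^{1/2}$ by $\Delta t$.
\item Let $k\ge2$ and $p\in\Crit$, and fix any $\Delta t>0$. There are $C,r_0,\varepsilon_0$, depending also on $\Delta t$, with the following property. If $r<r_0$, $T\ge C\log(1/r)$ and $m\ge Cr^{-D(p)}\log(2/\beta)$, then with probability at least $1-\beta$ every $G\in\cG$ with $\varepsilon(G)\le\varepsilon_0$ has a nondegenerate critical point $p_G$ of the same Morse index as $p$, and
\[
\|p_G-p\|\le C\big(\varepsilon(G)+r^k\big).
\]
\end{enumerate}
\end{theorem}

For $d<\infty$, part (a) is essentially the vector field bound of \cite{TGL}. Theorem~\ref{upper} extends it from the observed states to the attractor.

\section{Examples}

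\subsection{Double well}
Let $f(x)=\frac14(x_1^2-1)^2+\frac\lambda2(x_2^2+\dots+x_d^2)$ on $\R^d$, with $\lambda>0$. The only saddle is $0$, and $D(0)=\min\{d,1+1/\lambda\}$. For $\lambda=1$ the barrier height is learned at the rate $m^{-(k+1)/2}$ in every dimension. The model class is not told that $f$ is separable.

\subsection{Allen--Cahn equation}
Consider $v_t=v_{\xi\xi}+av-v^3$ on $(0,\pi)$ with Dirichlet conditions. Take $H=L^2$, $X=H^1_0$ and $Y=H^2\cap H^1_0$. If $a>1$ is not the square of an integer, Assumption 1 holds \cite{CI,Hale,Henry}. Every nonzero equilibrium $p$ satisfies $f(p)=-\frac14\int p^4<f(0)$ and $B_p\ge B_0$. Hence no heteroclinic orbit ends at $0$, and $D_*=D(0)$.

For $a=2$ the eigenvalues at $0$ are $-1,2,7,\dots$, so $D_*=3/2$. The optimal rates, with no logarithmic factor, are
\[
\begin{array}{ll}
m^{-2k}&\text{for the field at a point of a transition path},\\
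m^{-2k/3}&\text{for the field at the saddle},\\
m^{-2(k+1)/3}&\text{for the energy barrier}.
\end{array}
\]
Off the attractor, no algebraic rate is possible.

\section{Discussion}
Under our assumptions, the question of \cite{TGL} about large systems has a two-part answer as far as data requirements are concerned. Smoothness alone does not allow a gradient flow PDE to be learned at an algebraic rate at any point off its attractor. At each point of the attractor it does, and the exponent can be read from a Hessian spectrum.

Several questions remain. Our bounds are pointwise, and we have not proved that the constants are uniform over $\cA$. We do not know the optimal rates under statistical noise. The exponent $D_*$ in Theorem~\ref{upper}(b) need not be optimal for each particular pair $z,z'$.

\appendix

\section{Preliminaries}

{\bf Standard facts.} We use the following properties of \eqref{gf}; see \cite[Chapters 3, 4, 7]{Henry}, \cite[Section 3.8]{Hale} and \cite[Section III.6]{Temam}.
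\begin{enumerate}[label=(F\arabic*)]
\item Bounded sets have bounded forward orbits. For $t\ge1/2$ these are relatively compact and $\|\dot x\|$ is bounded on them. The map $\phi^t(x)$ is smooth in $x$ and in parameters, and also in $t>0$. Both $\phi^t(x)$ and $D\phi^t(x)v$ are continuous in $(t,x)$ up to $t=0$. On bounded sets and bounded time intervals the $x$-derivatives are bounded, and $\|D\phi^t(x)v\|\le Ct^{-1/2}|v|$. These last bounds hold for $\phi_G^t$ up to order $k$, uniformly in $G\in\cG$.
\item Along orbits $\frac{d}{dt}f=-|\nabla f|^2$, and each orbit converges to a critical point $\omega(x)$. The set $\cA$ is compact, attracts bounded sets, and is the union of the bounded complete orbits. Each nonconstant such orbit is heteroclinic.
\item The map $\phi^t$ is injective, and $D\phi^t(x):X\to X$ is injective with dense range. This is backward uniqueness for the equation, its linearization and the adjoint equation.
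\end{enumerate}

{\bf Slicing.} The Cameron--Martin space $Y_0$ of $\mathsf g$ is dense in $X$. If $E'\subset Y_0$ is finite-dimensional, then $\mathsf g$ is the product of a nondegenerate Gaussian measure on $E'$ and a measure of full support on a closed complement of $E'$ in $Y$ \cite{Bog}. The support $\cK$ of $\mu$ is compact in $X$.

{\bf Estimates near a critical point.} Translate $p$ to $0$ and write $B=B_p$. We use the equivalent norm $\langle(B+C)x,x\rangle^{1/2}$ on $X$, for which the spectral projections of $B$ are orthogonal. Let $O_\delta$ be the open ball of radius $\delta$ about $p$. Write
\[
\Phi=\phi^1=L+R,\qquad L=e^{-B},\qquad R(0)=0,\quad \|DR(w)\|\le C\|w\|.
\]
Let $P_\sigma$ be the spectral projection for the eigenvalues $\lambda_i<\sigma$, and put $Q_\sigma=I-P_\sigma$. For a finite sequence put $\|v\|_\sigma=\max_te^{\sigma t}\|v_t\|$.

The problem $v_{t+1}=Lv_t+g_t$, $0\le t<n$, with $Q_\sigma v_0$ and $P_\sigma v_n$ prescribed, has the unique solution
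\[
v_t=L^tQ_\sigma v_0+L^{t-n}P_\sigma v_n+\sum_{i<t}L^{t-1-i}Q_\sigma g_i-\sum_{t\le i<n}L^{t-1-i}P_\sigma g_i .
\]
Hence, uniformly in $n$,
\begin{equation}\label{dich}
\|v\|_\sigma\le C\big(\|Q_\sigma v_0\|+e^{\sigma n}\|P_\sigma v_n\|+\|g\|_\sigma\big)
\end{equation}
if $\sigma$ is not an eigenvalue. If $\sigma$ is an eigenvalue, \eqref{dich} holds with $\sum_te^{\sigma t}\|g_t\|$ in place of $\|g\|_\sigma$. Summing the formula with $\sigma=0$ and $g_t=R(w_t)$ shows that, for small $\delta$, every orbit segment of $\Phi$ in $O_\delta$ satisfies
\begin{equation}\label{summable}
\sum_t\|w_t\|\le C\delta .
\end{equation}

\begin{lemma}\label{cone}
Let $P=P_\sigma$ have rank $j$, put $Q=I-P$, and let $\delta$ be small. Along orbits in $O_\delta$, nonzero tangent vectors and differences in the cone $\|Qv\|\le\|Pv\|$ remain nonzero and in this cone. If $w_0,\dots,w_n$ is such an orbit and $M:PX\to X$ is linear with $\|M-I\|\le1/2$, then
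\[
c\le e^{n(\lambda_1+\dots+\lambda_j)}\,\big|\det\big(PD\Phi^n(w_0)M\big)\big|\le C.
\]
\end{lemma}
\begin{proof}
The norm of $L$ on $QX$ is strictly less than its smallest singular value on $PX$, and $R$ has Lipschitz constant $O(\delta)$. This proves the first claim. The range of $D\Phi^t(w_0)M$ is therefore the graph of a map $M_t:PX\to QX$ with $\|M_t\|\le1$. Step $t$ multiplies the determinant by
\[
\det\big(L|_{PX}+PDR(w_t)(I+M_t)\big)=e^{-(\lambda_1+\dots+\lambda_j)}\big(1+O(\|w_t\|)\big).
\]
Now use \eqref{summable}.
\end{proof}

\section{Proof of Proposition \ref{sampling}}

\begin{lemma}\label{chart}
In the setting of Proposition~\ref{sampling} there are integers $N,q$ and a ball $\mathbb B\subset\R^N$ with the following property. For each small $r$ there is a polynomial $\mathcal P:\R^N\to X$ of degree at most $q$, with $\mathcal P(0)=0$ and $\|\mathcal P\|\le Cr$ on $\mathbb B$, and there is a random triple $(x,t,\zeta)$ such that $\zeta$ is uniform on $\mathbb B$, $1\le t\le C\log(1/r)$, and
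\begin{equation}\label{charteq}
\|\phi^t(x)-z-\mathcal P(\zeta)\|\le Cr^s,\qquad \operatorname{law}(x)\le Cr^{-D(z)}\mu .
\end{equation}
If $z=p$, then $t$ and $\phi^t(x)$ can be required to have the additional properties stated in the proposition.
\end{lemma}

\begin{proof}
We write the proof for $h=1$. For other $h$, use $\phi^h$ and the numbers $h\lambda_i$, which give the same $D(p)$. In Steps 1--5 we assume that the minimum in \eqref{KY} is attained at $\tau=1/\gamma$, where $\gamma>0$ is an eigenvalue. It suffices to treat $r=e^{-\gamma n}$ with $n$ large. Then
\begin{equation}\label{prod}
\prod_{\lambda_i<\gamma}e^{n(\gamma-\lambda_i)}=r^{-D(p)}.
\end{equation}
Choose $\gamma'$ with $s\gamma/(s+1)<\gamma'<\gamma$ such that none of $2\gamma',\dots,(s+1)\gamma'$ is an eigenvalue. Put $\sigma=(s+1)\gamma'$ and $E=P_\sigma X\cong\R^N$. Note that $2\gamma'>\gamma$ and $\sigma>s\gamma$.

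Fix a small $\delta$. Choose $n_1\ge0$ so that the backward orbit of $\bar z=\phi^{-n_1}(z)$ lies in $O_{\delta/2}$. For $0\le t\le n$ put $z_t=\phi^{t-n}(\bar z)$ and $L_t=D\Phi(z_t)$. A sequence $z_t+v_t$ is an orbit exactly when
\[
v_{t+1}=L_tv_t+R_t(v_t),\qquad R_t(v)=\Phi(z_t+v)-\Phi(z_t)-L_tv .
\]
By \eqref{summable}, $\sum_t\|L_t-L\|\le C\delta$. By a Neumann series, both versions of \eqref{dich} and unique solvability persist with $L_t$ in place of $L$, for the finitely many weights used below.

\emph{Step 1: a polynomial approximate orbit.} For $\zeta\in E$, let $S^1(\zeta)$ solve $v_{t+1}=L_tv_t$ with $Q_\gamma v_0=Q_\gamma\zeta$ and $P_\gamma v_n=rP_\gamma\zeta$. Then $\|S^1(\zeta)\|_\gamma\le C\|\zeta\|$ and $Q_\sigma S^1_0=0$.

For $l=2,\dots,s$, let $g_t^l(\zeta)$ be the term of degree $l$ in the Taylor expansion of $R_t(S^1_t+\dots+S_t^{l-1})$ at $\zeta=0$. Let $S^l(\zeta)$ solve $v_{t+1}=L_tv_t+g^l_t$ with $Q_{l\gamma'}v_0=0$ and $P_{l\gamma'}v_n=0$. By induction and \eqref{dich}, $S^l$ is a homogeneous polynomial of degree $l$ with $\|S^l(\zeta)\|_{l\gamma'}\le C\|\zeta\|^l$.

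Put $S=S^1+\dots+S^s$ and $\mathsf e_t=L_tS_t+R_t(S_t)-S_{t+1}$. As a function of $e^{-\gamma't}\zeta$, the defect $\mathsf e_t$ has uniformly bounded derivatives, and its Taylor polynomial of degree $s$ is zero. For $\|\zeta\|\le\rho\le1$ we obtain
\begin{equation}\label{defect}
\|\mathsf e\|_\sigma+\|S-S^1\|_\gamma\le C\rho^2,\qquad
\|D_\zeta\mathsf e\|_\sigma+\|D_\zeta(S-S^1)\|_\gamma\le C\rho .
\end{equation}

\emph{Step 2: correction to a true orbit.} We use small constants $\epsilon,\rho_1,\rho$, chosen in this order, with $\rho\le\epsilon$ and $\rho\ll\rho_1\ll\delta$. Consider a $C^1$ graph $Q_\sigma w=\Gamma(P_\sigma w)$ over the ball of radius $\rho_1/2$ in $E$, with
\begin{equation}\label{graph}
\|D\Gamma\|\le\epsilon,\qquad\|\Gamma(0)\|\le\epsilon\rho .
\end{equation}
Take $n$ so large that $\|z_0\|\le\epsilon\rho$. For $\|\zeta\|\le\rho$, solve
\begin{gather*}
y_{t+1}=L_ty_t+R_t(S_t+y_t)-R_t(S_t)+\mathsf e_t,\qquad P_\sigma y_n=0,\\
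Q_\sigma y_0=\Gamma\big(P_\sigma(z_0+S_0+y_0)\big)-Q_\sigma(z_0+S_0).
\end{gather*}
By \eqref{dich}, this is a fixed point problem on $\|y\|_\sigma\le\rho$ with Lipschitz constant $C\epsilon$. By \eqref{defect}, \eqref{graph} and $Q_\sigma S^1_0=0$, the image of $y=0$ has norm at most $C\epsilon\rho$, and the derivative of the fixed point map in $\zeta$ is at most $C\epsilon$. There is therefore a $C^1$ solution with
\begin{equation}\label{corr}
\|y\|_\sigma\le C\epsilon\rho,\qquad\|D_\zeta y\|_\sigma\le C\epsilon .
\end{equation}
The constants in \eqref{defect} and \eqref{corr} do not depend on $\epsilon,\rho_1,\rho,n$. The sequence $w_t=z_t+S_t+y_t$ is an orbit in $O_\delta$ that starts on the graph, and
\begin{equation}\label{end}
w_n=\bar z+S_n(\zeta)+O(r^s),\qquad\|S_n(\zeta)\|\le Cr .
\end{equation}
The polynomial $S_n$ does not depend on $\Gamma$.

\emph{Step 3: volume.} Put $\xi(\zeta)=P_\sigma w_0$ and
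\[
F(\xi)=r^{-1}P_\gamma\big(\Phi^n(\xi+\Gamma(\xi))-\bar z\big)+(P_\sigma-P_\gamma)(\xi-z_0).
\]
The contribution of $S^1$ to $F(\xi(\zeta))$ is exactly $\zeta$. By \eqref{defect} and \eqref{corr}, the derivative of $F(\xi(\zeta))-\zeta$ has norm at most $C\epsilon\le1/2$. The matrix $DF$ is block triangular, so Lemma~\ref{cone} and \eqref{prod} give $|\det DF|\le Cr^{-D(p)}$ at $\xi(\zeta)$. Thus $\zeta\mapsto\xi(\zeta)$ is injective, with Jacobian at least $cr^{D(p)}$.

Let $\mathbb B\subset E$ be the ball with center $\pm\rho e_1/2$ and radius $\epsilon\rho$. If $\zeta$ is uniform on $\mathbb B$, then $\|\xi(\zeta)\|\le C\rho$ and $\xi(\zeta)$ has density at most $Cr^{-D(p)}$.

\emph{Step 4: comparison with $\mu$.} By density, choose a linear map $K:E\to Y_0$ with $P_\sigma K=I$ and $\|K-I\|\le\epsilon/2$. Slice $\mathsf g$ along $KE$. By Assumption 3, if $\rho_1$ is small, then $\mu$ dominates a positive multiple of the image of $\nu\otimes\Leb|_{\{\|\xi\|\le\rho_1\}}$ under $(b,\xi)\mapsto b+K\xi$. Here $\nu$ is a probability measure on $Q_\sigma X$, whose support can be taken as close to $0$ as we wish.

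By (F1), for such $b$ and for $0\le t'\le t_0$ with $t_0$ small, the disc $\phi^{t'}(b+K\xi)$, $\|\xi\|\le\rho_1$, contains a graph satisfying \eqref{graph}. The change of variable from $\xi$ to the graph coordinate is $C^1$-close to the identity. Draw $b$ from $\nu$ and $\zeta$ independently, and apply Steps 2 and 3. For each $t'$ we get a random initial state $x$ with $\phi^{n+t'}(x)=w_n$, whose law satisfies
\begin{equation}\label{pi}
\pi_{t'}\le Cr^{-D(p)}\,\mathbf 1\{\|\phi^{n+t'}(x)-\bar z\|\le Cr\}\,\mu .
\end{equation}

\emph{Step 5: conclusion.} If $z=p$, take $n_1=t'=0$ and $\mathcal P=S_n$. When $\lambda_1<0$ we have $S^1_n(e_1)=re_1$, so $\|w_n\mp\rho re_1/2\|\le C\epsilon\rho r$. This gives the additional properties for small $\epsilon$.

If $z\ne p$, take $t'$ uniform on $[0,t_0]$. Suppose that the indicator in \eqref{pi} equals one for the same $x$ at two times $t'<t''$. Then $\|\phi^{t''-t'}(\bar z)-\bar z\|\le Cr$. The orbit through $\bar z$ is injective and has nonzero velocity, so $t''-t'\le Cr$. The average of the measures $\pi_{t'}$ is therefore at most $Cr^{1-D(p)}\mu$. Take $t=n+t'+n_1$, and let $\mathcal P$ be the Taylor polynomial of degree $s$ of $\phi^{n_1}(\bar z+\cdot)-z$, composed with $S_n$. Then \eqref{end} gives \eqref{charteq}.

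It remains to treat $D(p)=d<\infty$. Take $\bar z=\phi^{-n_1}(z)$ close to $p$ and $x=\phi^{-n-t'}(\bar z+r\zeta)$, where $n$ is the first sampling time that is at least $1$. Since $\mu$ has a density bounded below near $p$, \eqref{end} and \eqref{pi} hold with $S_n(\zeta)=r\zeta$. Step 5 applies unchanged.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sampling}]
By \eqref{charteq}, $\mu=\alpha\operatorname{law}(x)+(1-\alpha)\mu'$ for a probability measure $\mu'$ and $\alpha=cr^{D(z)}$. On an enlarged probability space, each initial state is thus, with probability $\alpha$, a copy of $x$ with its own $(t,\zeta)$.

All norms on the polynomials of degree at most $qs$ on $\R^N$ are equivalent. Hence there is $\epsilon_1>0$ such that every $\epsilon_1$-dense subset $\{\zeta_i\}$ of $\mathbb B$ satisfies
\[
|\Pi(0)|\le C\sup_{\mathbb B}|\Pi|\le2C\max_i|\Pi(\zeta_i)|
\]
for all such polynomials $\Pi$. Partition $\mathbb B$ into finitely many cells of positive volume and diameter at most $\epsilon_1$. With probability at least $1-Ce^{-c\alpha m}\ge1-\beta$, each cell contains a sampled $\zeta$. Let $\Xi$ consist of the corresponding states $\phi^t(x)$.

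Given $Z$, let $\Pi$ be the Taylor polynomial of degree $s-1$ of $Z(z+\cdot)$, composed with $\mathcal P$. Then $\Pi(0)=Z(z)$, and $|Z(\phi^t(x))-\Pi(\zeta)|\le Cr^s\|Z\|_{C^s}$ by \eqref{charteq}. This proves \eqref{norming}.
\end{proof}

\section{Proof of Theorem \ref{upper}}
Put $u=G-f$. Part (a) is \eqref{norming} with $s=k$ and $Z=\langle\nabla u,e\rangle$, $\|e\|=1$. For part (b), put $\mathcal E=\eta(G)+r^{k+1}$. We apply Proposition~\ref{sampling} finitely many times with $s=k+1$, and intersect the corresponding events.

\emph{Step 1: transport along a trajectory.} The map $A^{-1}\nabla f$ is a compact perturbation of the identity on $X$, and its zeros are nondegenerate. On bounded sets this gives $\dist(x,\Crit)\le C\|\nabla f(x)\|_*$, and hence
\[
|\nabla f(x)|^2\ge c\,\dist\big(f(x),f(\Crit)\big).
\]
Use $a=f(x(t))$ as the variable of integration. It follows that $\int_0^\infty|\dot x|\,dt=\int|\nabla f|^{-1}da\le C$. Likewise, a time interval on which $|\nabla f|\ge\epsilon$ has length at most
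\[
\int\frac{da}{\max\{\epsilon^2,\,c\dist(a,f(\Crit))\}}\le C\log(1/\epsilon).
\]
By (F1), $\|\dot x(t+1)\|\le C|\dot x(t)|$. So $u$ varies by at most $C\eta(G)$ along each observed trajectory on $[1,T]$.

Consequently each $y\in\Xi$ is followed, before time $T$, by a state $y'$ within $r^{k+1}$ of a critical point $q(y)$, and
\begin{equation}\label{transport}
|u(y)-u(q(y))|\le C\mathcal E .
\end{equation}

\emph{Step 2: connectivity.} For $p\in\Crit$ put
\[
\mathcal C_p=\{p+w:\ \|Q_0w\|<\kappa_0\|P_0w\|,\ \|w\|<\delta\},
\]
with $\kappa_0,\delta$ so small that $f(p+w)\le f(p)-c\|w\|^2$ on $\mathcal C_p$. This set is empty at a minimum. It has two components at index one and is connected at higher index. Each component contains a short segment from $p$ in one of the directions $\pm e_1$.

Every orbit starting close enough to $p$ converges to $p$ or meets $\mathcal C_p$. Indeed, if its iterates $w_t$ stay in a small ball $O_{\delta'}$, they converge by \eqref{summable}. Otherwise, at the first exit, $\delta'\le\|w_n\|\le C\delta'$ and $\|Q_0w_n\|\le\|w_0\|+C\delta'^2$. This puts $p+w_n$ in $\mathcal C_p$ when $\delta'$ and $\|w_0\|/\delta'$ are small.

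For $a\le\infty$, let $\sim_a$ be the equivalence relation on $\Crit$ generated by the pairs $(p,\omega(x))$ with $f(p)<a$ and $x\in\mathcal C_p$. By the previous paragraph, the class of $\omega(x)$ is locally constant on $\{f<a\}$. Critical points in the same component of $\{f<a\}$ are therefore equivalent.

\emph{Step 3: induction on the critical values.} We claim that $q\sim_aq'$ implies $|u(q)-u(q')|\le C\mathcal E$. This is trivial for $a=\min f$. Suppose that it holds for a critical value $a$, and let $f(p)=a$. Let $\mathcal C$ be a component of $\mathcal C_p$, and let $\mathcal U$ be the component of $\{f<a\}$ that contains it. The set $\mathcal U$ is forward invariant and contains the limits of its orbits.

Proposition~\ref{sampling} gives a set $\Xi\subset\mathcal C$ on which $f\le a-cr^2$. For $y\in\Xi$, on the segment from $y'$ to $q(y)$ we have $f\le f(y')+Cr^{2k+2}<a$. Hence $q(y)\in\mathcal U$. Let $q$ be any critical point in $\mathcal U$. By Step 2, the induction hypothesis and \eqref{transport}, $|u-u(q)|\le C\mathcal E$ on $\Xi$. Now \eqref{norming} with $Z=u-u(q)$ gives $|u(p)-u(q)|\le C\mathcal E$. This covers all generating pairs added at level $a$, and proves the claim.

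Since $X$ is connected, the case $a=\infty$ shows that $u$ varies by at most $C\mathcal E$ on $\Crit$. Finally, fix $q\in\Crit$ and apply \eqref{transport} and \eqref{norming} at $z$ and at $z'$, with $Z=u-u(q)$. \qed

\section{Proofs of Theorem \ref{holes} and Corollary \ref{lower}}

\emph{Step 1: occupation times.} Put $\ell=1$ if $z$ is critical and $\ell=r$ otherwise. If $|x(t)-z|\le r$, then by (F1) the trajectory is within $X$-distance $Cr$ of $\phi^1(z)$ throughout $[t+1,t+1+\ell]$. Thus
\begin{equation}\label{occ}
\mathsf P_f(z,r,T)\le\frac1\ell\int_1^{T+2}\mu\{x:\|\phi^t(x)-\phi^1(z)\|\le Cr\}\,dt .
\end{equation}
If $z\notin\cA$, no trajectory from $\cK$ comes near $z$ after some finite time. In (a) we may therefore assume $T<\infty$. From now on we estimate the integral in \eqref{occ}, writing $z$ for $\phi^1(z)$ and $r$ for $Cr$.

\emph{Step 2: regular measures.} Fix $E=P_\sigma X$, of dimension $N$. We take $N=d$ if $d<\infty$, and $N$ large otherwise. For (a), any critical point can be used to define $E$. A \emph{flat disc} is a $C^1$ map $\iota$ from a convex open subset of $E$ of diameter at most one into $X$, with $\|D\iota-I\|\le1/2$. Call a measure $\nu$ \emph{regular} if
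\[
\nu(\Omega)\le C\sup_\iota\Leb(\iota^{-1}\Omega)\quad\text{for all Borel sets }\Omega .
\]

The measures $\phi^t_*\mu$ are regular, uniformly for $t$ in a compact subinterval of $[1,\infty)$. Indeed, by (F3), for each $(t,x)$ there is a linear map $K:E\to Y_0$ with $\|D\phi^t(x)K-I\|<1/2$. This inequality persists on the product of a small interval and a small ball. Cover the time interval times $\cK$ by finitely many such products, and slice $\mathsf g$ along $KE$ in each.

A regular measure gives mass $O(r^N)$ to a ball of radius $r$. With \eqref{occ}, this proves (a).

\emph{Step 3: passage near $p$.} Let $z\in W^u(p)$, with $\lambda_1<0$. Choose $\delta$ so that Lemma~\ref{cone} holds for all $P=P_{\sigma'}$, $\sigma'\le\sigma$. Choose $\bar z=\phi^{-n_1}(z)$ with backward orbit in $O_{\delta/2}$.

On the cone of each such $P$ we have $\|D\Phi^{n_1}(\bar z)v\|\ge c\|v\|$. Otherwise a sequence in the cone with $\|Pv\|=1$ would have a nonzero weak limit in the kernel, contrary to (F3). Hence there is $\delta'>0$ with the following property. If two points within $\delta'$ of $\bar z$ have their difference in one of these cones, and $\Phi^{n_1}$ maps both to within $r$ of $z$, then they are at most $Cr$ apart. Put
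\begin{multline*}
\Omega_n=\{w:\ \Phi^t(w)\in O_\delta\text{ for }0\le t\le n,\\ \|\Phi^n(w)-\bar z\|\le\delta',\ \|\Phi^{n+n_1}(w)-z\|\le r\}.
\end{multline*}

Let $P$ have rank $j$, and restrict a flat disc $\iota$ to a translate of $PX$. By Lemma~\ref{cone}, on the preimage of $\Omega_n$ the map $P\Phi^n\iota$ is injective and has Jacobian at least $ce^{-n(\lambda_1+\dots+\lambda_j)}$. Its image has diameter at most $Cr$. The area formula and Fubini's theorem give
\[
\Leb(\iota^{-1}\Omega_n)\le Cr^je^{n(\lambda_1+\dots+\lambda_j)}.
\]
Take $j$ to be the number of $i\le N$ with $n\lambda_i<\log(1/r)$. The bound becomes $Cr^{\varphi(n/\log(1/r))}$, where $\varphi(\tau)=\sum_{i\le N}(1-\tau\lambda_i)_+$.

The function $\varphi$ is convex, piecewise linear and tends to infinity. For our choice of $N$ it agrees with the sum in \eqref{KY} near the interval $I$ of minimizers of that sum. So $\varphi(\tau)\ge D(p)+c\dist(\tau,I)$. In particular $N\ge D(p)$, and every regular $\nu$ satisfies
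\begin{equation}\label{count}
\sum_{n\ge0}\nu(\Omega_n)\le Cr^{D(p)}\big(1+|I|\log(1/r)\big).
\end{equation}
If no partial sum of the eigenvalues vanishes, then $|I|=0$.

\emph{Step 4: confinement.} Suppose that no heteroclinic orbit in $\{f\le a_1\}$ ends at $p$. We claim that there are $n_0\in\mathbb N$ and $\epsilon_0>0$ with the following property. Let $x(\cdot)$ be a gradient trajectory of $f+\psi$, where $|\psi|,|\nabla\psi|\le\epsilon_0$ and $f(x(0))\le a_1$. If $t\ge n_0+n_1$ and $\|x(t)-z\|\le\epsilon_0$, then
\begin{equation}\label{conf}
x([n_0,t-n_1])\subset O_\delta,\qquad\|x(t-n_1)-\bar z\|\le\delta' .
\end{equation}

Suppose not, and take counterexamples $(x_l,t_l)$ with $n_0=l$ and $\epsilon_0=1/l$. They lie in $\{f\le a_1+2/l\}$. By parabolic smoothing, whenever $s_l\to\infty$ a subsequence of $x_l(s_l+\cdot)$ converges locally uniformly to a bounded complete orbit of $f$ in $\{f\le a_1\}$. For $s_l=t_l$ the limit is the orbit of $z$, by (F3). So the second assertion of \eqref{conf} holds for large $l$, and the first must fail.

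Let $s_l$ be the last time in $[l,t_l-n_1]$ at which $x_l\notin O_\delta$. The backward orbit of $\bar z$ lies in $O_{\delta/2}$, so $t_l-s_l\to\infty$. A limit of $x_l(s_l+\cdot)$ is at distance $\delta$ from $p$ at time zero and stays in $\overline{O_\delta}$ afterwards. It is a heteroclinic orbit ending at $p$, which is a contradiction.

\emph{Step 5: proof of (b).} Take $a_1=\max_\cK f$ and $\psi=0$. By Step 2, times up to $n_0+n_1$ contribute $O(r^N)$ to the integral in \eqref{occ}. Write a later time as $t=n_0+t'+n+n_1$, with $0\le t'<1$ and $n\ge0$ an integer. If $\|\phi^t(x)-z\|\le r$, then $\phi^{n_0+t'}(x)\in\Omega_n$ by \eqref{conf}. Apply \eqref{count} to $\phi^{n_0+t'}_*\mu$ and integrate in $t'$.

\emph{Step 6: proof of (c).} Choose $f(p)<a_0<a_1$ with no critical value in $(f(p),a_1]$. Take $\delta$ so small that $f\le a_0$ on $O_\delta$. Step 4 applies at level $a_1$. Let $\cK^+$ be the compact closure of the forward orbit of $\cK$, and put
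\[
\cK_1=\cK^+\cap\{f=a_1\},\qquad \mathcal F=\{f\le a_0\}\cup\big(\cK^+\cap\{f\ge a_1\}\big)\cup\Crit .
\]
Since $V$ is $H$-Lipschitz on bounded subsets of $X$, the sublevel sets of $f$ are compact in $H$. So is $\mathcal F$.

We use smooth bump functions on $H$, with bounded derivatives, supported in closed $H$-balls disjoint from $\mathcal F$. They do not change the dynamics in $\{f\le a_0\}$. This set contains $W^u(p)$ and, for small $\delta$, all orbits used in Lemma~\ref{chart}. This proves the last sentence of (c). Moreover, a trajectory from $\cK$ that starts above level $a_1$ is unchanged until it reaches $\cK_1$.

Fix $y\in\cK_1$ and $t\in[n_0,n_0+1]$. Let $y(\cdot)$ be the orbit of $y$, and let $U(\cdot,\cdot)$ be the propagator of the linearized equation. The first variation of $y(t)$ under a bump $\psi$ is
\[
-\int_0^tU(t,t'')\nabla\psi(y(t''))\,dt''.
\]
We claim that these variations and $\dot y(t)$ span a dense subspace of $X$. Take $t_1>0$ so small that $y_1=y(t_1)\notin\mathcal F$. Let $\chi\ge0$ be smooth, equal to one near $0$ and supported in $(-1,1)$. For $e\in X$ with $\langle e,\dot y(t_1)\rangle=0$, put
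\[
\psi(x)=\epsilon^{-1}\chi(|x-y_1|^2/\epsilon^2)\,\langle e,x-y_1\rangle .
\]
The orbit meets the support of $\psi$ only at times within $O(\epsilon)$ of $t_1$, and there $\langle e,y(t'')-y_1\rangle=o(\epsilon)$. As $\epsilon\to0$, the variation therefore tends to a nonzero multiple of $U(t,t_1)e$. Since $\dot y(t)=U(t,t_1)\dot y(t_1)$, the closed span contains $U(t,t_1)X$. This is dense by (F3).

By compactness of $\cK_1\times[0,1]$ we can now choose finitely many bumps $\psi_i$ and $\theta_0>0$ with the following property. Let $\phi_\theta$ be the semiflow of $f_\theta$, and put $\mathcal I_y(\theta,t')=\phi_\theta^{n_0+t'}(y)$. On each member of a finite cover of $\cK_1\times[0,1]$ by small product sets, there is a linear map $K:E\to\R^{M+1}$ with $\|D\mathcal I_y\,K-I\|\le1/2$ for $|\theta|<\theta_0$. Slicing Lebesgue measure on $\{|\theta|<\theta_0\}\times[0,1]$ along $KE$ shows that its image under $\mathcal I_y$ is regular, uniformly in $y$.

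Decrease $\theta_0$ so that Step 4 applies to $f_\theta$ and Steps 1 and 2 hold uniformly in $\theta$. Initial states with $f\le a_1$ are then handled as in Step 5. The other trajectories can approach $z$ only after reaching a point $y\in\cK_1$ that does not depend on $\theta$. By (F3), no $f$-orbit from $\cK_1$ contains $z$. So for small $\theta_0$ and $r$, these trajectories stay more than $r$ from $z$ during the next $n_0+n_1$ units of time. For later times, use \eqref{conf} and apply \eqref{count} to the image measure of $\mathcal I_y$. We obtain
\[
\int_{|\theta|<\theta_0}\mathsf P_{f_\theta}(z,r,\infty)\,d\theta\le Cr^{D(z)}\log(1/r).
\]
Thus $\sum_ll^{-3}2^{lD(z)}\mathsf P_{f_\theta}(z,2^{-l},\infty)$ is integrable in $\theta$, and so is finite almost everywhere. Monotonicity in $r$ gives (c). \qed

\begin{proof}[Proof of Corollary \ref{lower}]
With probability at least $1/2$, no observed trajectory enters $\{|x-z|\le r\}$. Fix a unit vector $e\in H$, put $\chi_r(x)=\chi(|x-z|^2/r^2)$, and take
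\[
g_1=f+c\kappa r^k\chi_r\,\langle e,x-z\rangle,\qquad g_2=f+c\kappa r^{k+1}\chi_r .
\]
These potentials equal $f$ outside that ball. The stated bounds follow by differentiation.
\end{proof}

\section{Proof of Theorem \ref{ocn}}
(a) Put $u=G-f$. Fix an observed trajectory $x(\cdot)$ and $t\in[1,T]$, and let $[t_i,t_{i+1}]$ be a sampling interval containing $t$. Then $t_i\ge1/2$, so $x$ varies by $O(\Delta t)$ in $X$ on this interval. Let $y$ be the model trajectory with $y(t_i)=x(t_i)$. Duhamel's formula and $\|e^{-t'A}v\|\le t'^{-1/2}|v|$ give $\|y-x\|\le C\Delta t^{1/2}$ on the interval. A second use of Duhamel's formula gives
\[
\Big|y(t_{i+1})-x(t_{i+1})+\int_0^{\Delta t}e^{-t'A}\nabla u(x(t))\,dt'\Big|\le C\Delta t^{3/2}.
\]
Since $\|(I-e^{-t'A})v\|_*\le t'^{1/2}|v|$, we conclude that $\Delta t\,\|\nabla u(x(t))\|_*\le\varepsilon(G)+C\Delta t^{3/2}$. If $d<\infty$, then $A$ is bounded and both remainders are $O(\Delta t^2)$.

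(b) Put $h=\Delta t$ and $Z=\phi^h_G-\phi^h$. By (F1), $Z$ is bounded in $C^k$ near $p$ and $\|DZ(p)v\|\le C|v|$, uniformly in $G$. At every snapshot before time $T$ we have $\|Z\|\le\varepsilon(G)$. Proposition~\ref{sampling}, applied to the components of $Z$, gives
\begin{equation}\label{fix}
\|\phi_G^h(p)-p\|=\|Z(p)\|\le C\big(\varepsilon(G)+r^k\big).
\end{equation}

Fix a small $\kappa>0$. Since $X\subset H$ is compact and $Y$ is dense in $X$, there are finitely many $v_l\in Y$ with $\|v_l\|\le1$ that are $\kappa$-dense in the unit ball of $X$ for the norm $|\cdot|$. Fix $0<\epsilon<\kappa$ so small that $\varrho$ is bounded below near each $p+\epsilon v_l$. With probability at least $1-Ce^{-cm}$, each of these points is within $\epsilon^2$ of an initial state. Taylor's formula then gives
\[
\|DZ(p)v_l\|\le C\epsilon+\big(\varepsilon(G)+\|Z(p)\|\big)/\epsilon .
\]
Hence $\|DZ(p)\|\le C\kappa$ when $\varepsilon_0$ and $r_0$ are small, with $C$ independent of $\kappa$.

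The operator $I-e^{-hB_p}$ is invertible. For small $\kappa$, the uniform $C^2$ bound, \eqref{fix} and the contraction principle give a fixed point $p_G$ of $\phi^h_G$ with $\|p_G-p\|\le C\|Z(p)\|$. It is a critical point, because $G$ decreases strictly along nonconstant orbits. Finally, $D\phi_G^h(p_G)=e^{-h\nabla^2G(p_G)}$ is close in norm to $e^{-hB_p}$. It therefore has no spectrum on the unit circle and the same number of eigenvalues outside it. So $p_G$ is nondegenerate and has the same Morse index as $p$. \qed

\end{document}
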